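# Divide-and-conquer sequential Monte Carlo at finite sample sizes: one merge can square the number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuntz, Crucinio and Johansen proved that divide-and-conquer sequential Monte Carlo (DaC-SMC) has asymptotic variance no larger than that of the sequential algorithm obtained by lumping together each level of its tree. We determine how much of this comparison survives with finitely many particles, in their setting of multinomial resampling and positive bounded weights. Let $\sigma^2$ be the relative asymptotic variance of the lumped algorithm's normalizing constant estimate. On any tree, $O(1+\sigma^4)$ particles suffice for DaC-SMC to estimate this constant to a fixed relative accuracy in $L^1$. The square is unavoidable. We construct models with two leaves and weights in $[1/2,2]$ on which the lumped algorithm has relative variance at most $\sigma^2/N$ for every particle number $N$, whereas DaC-SMC with order $\sigma^4$ particles misses almost all of the target's mass with high probability. For static models, in which all variables are drawn at the bottom level, we also find the sharp exponent for each fixed number $k\ge2$ of leaves. If $M$ is the number of levels plus $\sigma^2$, then the lumped algorithm needs $O(M)$ particles and DaC-SMC needs $\Theta(M^{2-1/k})$ in the worst case. Lastly, for $p>1$, the $L^p$ error of DaC-SMC admits no bound in terms of $M$ and $N$ alone.

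*MSC 2020:* Primary 65C05; secondary 60G42, 60K35, 68W15.

*Keywords:* interacting particle systems, product-form estimators, non-asymptotic bounds, variance ordering, lower bounds.

## 1. Introduction

The divide-and-conquer sequential Monte Carlo (DaC-SMC) algorithm of Lindsten et al. [14] approximates a measure by moving populations of particles from the leaves of a tree to its root. Separate branches evolve independently, which makes the method attractive for parallel computation. Where branches meet, the algorithm forms all combinations of their particles, weights these, and resamples.

Averaging over all combinations gives a product-form estimator. For independent samples from a product measure, its variance is at most that of the ordinary average, at every sample size [10, Corollary 1]. Kuntz, Crucinio and Johansen [11, Theorem 9] extended this comparison to the whole algorithm in the limit of many particles. They lump each level of the tree into a single node, obtaining an auxiliary SMC (ASMC) algorithm with the same proposals and auxiliary measures, and show that DaC-SMC's asymptotic variances never exceed those of ASMC.

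The comparison thus holds for a single product-form estimator at every sample size, and for the whole algorithm asymptotically. One might expect it to hold for the whole algorithm at every sample size, perhaps up to a constant. We show that it does not, and we quantify the loss. A single merge can square the number of particles needed, even when all weights lie between $1/2$ and $2$. The failure occurs with high probability, and it affects both the normalized and the unnormalized estimates.

### 1.1. Relation to the literature and contributions

The closest work is [11], whose comparison is asymptotic and whose $L^p$ inequalities have unspecified model-dependent constants. Explicit $L^p$ bounds in terms of suprema of the weights are given in [5] for a divide-and-conquer smoother. Other orderings of SMC algorithms, such as those in [1, 4, 6], also concern asymptotic variances. For standard SMC, exact second-moment formulas appear in [2, 12], and Golowich et al. [7, Theorem 3.2] bound the sampling error using $\chi^2$-divergences, the horizon, and a coverage constant. They work with the first absolute moment of the normalizing constant estimate and observe that its variance can be exponentially large under their assumptions. Our general upper bound uses the first absolute moment for the same reason. We know of no earlier finite-sample lower bound for DaC-SMC relative to its lumped analogue.

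Let $\sigma^2$ denote ASMC's relative asymptotic variance for the normalizing constant, and $M$ the number of levels plus $\sigma^2$. For multinomial resampling and positive bounded weights, our contributions are as follows.

- *A finite-sample comparison on every tree.* DaC-SMC's $L^1$ error exceeds ASMC's asymptotic standard error by a factor of at most $19(1+\sigma^2)^{1/2}$, whatever the depth and degree of the tree (Theorem 1).
- *A matching example with one merge.* This factor has the optimal order. On a tree with two leaves, DaC-SMC can fail with order $\sigma^4$ particles although ASMC's relative variance is at most $\sigma^2/N$ for all $N$ (Theorem 2).
- *The sharp exponent for $k$ leaves.* For static models (Section 2.3) with a fixed number $k\ge2$ of leaves, DaC-SMC needs $\Theta(M^{2-1/k})$ particles in the worst case, against $O(M)$ for ASMC (Theorems 3 and 4).
- *No comparison beyond $L^1$.* For $p>1$, DaC-SMC's $L^p$ error cannot be bounded in terms of $M$ and $N$. The ratio of the two algorithms' variances is already unbounded on the tree with three nodes, for each $N\ge2$ (Theorem 5).

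### 1.2. Paper structure

Section 2 recalls the two algorithms, and Section 3 constructs our main example. Section 4 states the results and outlines the methods of proof. Section 5 discusses their scope. The proofs are in Appendices A–F.

## 2. Background: DaC-SMC and its sequential analogue

### 2.1. The DaC-SMC algorithm

Let $\mathbb T$ be a finite tree with root $\mathfrak r$. Write $\mathcal C_u$ for the set of children of a node $u$ and $\mathbb T_u$ for the subtree rooted at $u$. Each node has a measurable space $E_u$, and $\boldsymbol E_u:=\prod_{v\in\mathbb T_u}E_v$. A *model* consists of these together with:

- for each leaf $u$, a proposal distribution $K_u$ on $E_u$, with $\gamma_u:=K_u$;
- for each other node $u$, a finite auxiliary measure $\gamma_{u_-}$ on $\prod_{v\in\mathcal C_u}\boldsymbol E_v$ and a Markov kernel $K_u$ from this space to $E_u$, with $\gamma_u:=\gamma_{u_-}\times K_u$;
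- a target $\rho$ on $\boldsymbol E_{\mathfrak r}$, with mass $Z$ and normalization $\mu:=\rho/Z$.

As in [11, Assumptions 1–2], we assume throughout that the weight functions
$$
w_{u_-}:=\frac{d\gamma_{u_-}}{d\prod_{v\in\mathcal C_u}\gamma_v},\qquad w:=\frac{d\rho}{d\gamma_{\mathfrak r}}
$$
exist and are positive and bounded.

With $N$ particles, DaC-SMC works from the leaves to the root, using independent randomness at each node $u$.

1. If $u$ is a leaf, set $\bar\gamma_u^N:=K_u$. Otherwise, set $\bar\gamma_u^N:=\big(w_{u_-}\prod_{v\in\mathcal C_u}\gamma_v^N\big)\times K_u$.
2. Let $\mathcal Z_u^N$ be the mass of $\bar\gamma_u^N$. Draw $X_u^1,\dots,X_u^N$ independently from $\bar\gamma_u^N/\mathcal Z_u^N$ (multinomial resampling followed by mutation).
3. Set $\gamma_u^N:=N^{-1}\mathcal Z_u^N\sum_{i=1}^N\delta_{X_u^i}$.

The estimators are $\rho^N:=w\gamma_{\mathfrak r}^N$, $Z^N:=\rho^N(1)$ and $\mu^N:=\rho^N/Z^N$. The first two are unbiased [11, Theorem 3].

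Since $\rho^N$ scales linearly with $\rho$, **we take $Z=1$ throughout**, so that $\rho=\mu$ and all errors are relative. Test functions $\varphi$ are bounded and measurable, with supremum norm $\|\varphi\|$. Upper bounds for $\rho^N$ transfer to $\mu^N$ because
$$
|\mu^N(\varphi)-\mu(\varphi)|\le|\rho^N(\varphi)-\rho(\varphi)|+\|\varphi\|\,|Z^N-1|. \tag{1}
$$

### 2.2. The lumped algorithm

Let $T$ be the depth of $\mathbb T$, and let the level $\mathcal L_t$ consist of the nodes at distance $T-t$ from the root. Define $\gamma_t$ and $K_t$ as the products of $\gamma_u$ and $K_u$ over $u\in\mathcal L_t$. Define $\gamma_{t_-}$ and $w_{t_-}$ as the corresponding products over the non-leaf nodes of $\mathcal L_t$. Following [11, Section 4.3], *ASMC* is the algorithm above run on the line $\mathcal L_0\to\dots\to\mathcal L_T$ with these ingredients. Its estimators carry the subscript "smc".

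Let $\mathcal Z_t$ be the mass of $\gamma_t$, let $\pi_t:=\gamma_t/\mathcal Z_t$, and set
$$
f_T^\varphi:=w\varphi,\qquad f_{t-1}^\varphi:=w_{t_-}K_tf_t^\varphi .
$$
By [11, Theorem 6], the asymptotic variance of $\rho_{\rm smc}^N(\varphi)$ is
$$
\sigma^2(\varphi):=\sum_{t=0}^T\operatorname{Var}_{\pi_t}(\mathcal Z_tf_t^\varphi).
$$
By [11, Theorem 9], that of $\rho^N(\varphi)$ is no larger.

The function $h_t:=\mathcal Z_tf_t^1$ is the density, with respect to $\pi_t$, of the corresponding marginal of $\mu$. We measure a model's difficulty by
$$
\sigma^2:=\sigma^2(1)=\sum_{t=0}^T\big(\pi_t(h_t^2)-1\big),\qquad M:=\sum_{t=0}^T\pi_t(h_t^2)=T+1+\sigma^2 .
$$
Because $|\mathcal Z_tf_t^\varphi|\le\|\varphi\|h_t$, we have $\sigma^2(\varphi)\le M\|\varphi\|^2$.

### 2.3. Static models

We call a model *static* if all leaves lie in $\mathcal L_0$ and $E_u$ is a singleton for every non-leaf node $u$. All variables are then drawn at the start, and the remaining nodes only merge, re-weight and resample. The smoother of [5] on a complete binary tree has this form. For static models, ASMC's asymptotic variance is a guarantee at every sample size.

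**Proposition 1 (ASMC on static models).** *For every static model, $N\ge1$ and $\varphi$,*
$$
\operatorname{Var}\rho_{\rm smc}^N(\varphi)\le\frac{\sigma^2(\varphi)}N\le\frac{M\|\varphi\|^2}N .
$$
*In particular, $\operatorname{Var}Z^N_{\rm smc}\le\sigma^2/N$.*

*Proof.* This follows from the formulas in [2]. See Appendix B for a direct argument. ∎

## 3. The sweep models

### 3.1. Definition

Fix positive integers $r,T_0,\ell,d$ with $\ell+d\le2^\ell$, and set
$$
m:=2^\ell,\quad\delta:=2^{-d},\quad\tau:=m+2(\ell+d)\le3m,\quad t_j:=T_0+j\tau,\quad T:=t_r .
$$

*Tree.* The tree consists of a *spine* and $r$ *side branches*. The spine is a path with one node at each level $0,\dots,T$. Side branch $j$ is a path with one node at each level $0,\dots,t_{j-1}$, and its top node is a child of the spine node at level $t_{j-1}+1$. There are $r+1$ leaves and $r$ binary merges. We call levels $t_{j-1}+1,\dots,t_j$ the $j$th *sweep*.

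*Proposals and target.* The spine's leaf draws a label $x$ uniformly from $\{1,\dots,m\}$. The leaf of side branch $j$ draws a sign $y_j$, equal to $+$ with probability $\delta$ and to $-$ otherwise. There are no other variables. The target $\rho$ is the product $\lambda$ of these $r+1$ distributions.

*Auxiliary measures.* Let $a_t:=1$ for $t\le T_0$, and let $s_x:=x+\ell+d$. For $t=t_{j-1}+s$ with $1\le s\le\tau$, let
$$
a_t(x,y):=\begin{cases}2^{(\ell+d-|s-s_x|)_+}&\text{if }y_j=+,\\[2pt]2^{-(\ell-|s-s_x|)_+}&\text{if }y_j=-,\end{cases} \tag{2}
$$
where $z_+:=\max\{z,0\}$. The auxiliary measure of the spine node at level $t\ge1$ is $a_t$ times the product of the proposals of the leaves beneath it. On a side branch, every auxiliary measure equals the leaf's proposal.

The right-hand side of (2) equals one at $s=0$ and at $s=\tau$. Hence the weights are $a_t/a_{t-1}$ on the spine and one on the side branches, and $w=1$. Thus **a sweep model is static, has finite state spaces, and has all its weights in $[1/2,2]$.**

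### 3.2. Behaviour of the two algorithms

Let $H:=\{y_1=\dots=y_r=-\}$. When $r\delta$ is small, this set carries most of the target's mass. The next result shows that DaC-SMC can lose nearly all of it.

**Proposition 2 (Loss of mass).** *A sweep model satisfies*
$$
\sigma^2\le45rm,\qquad M\le T_0+1+48rm,\qquad\mu(H)\ge1-r\delta .
$$
*If $2T\le N\le m^2/128$, then*
$$
\mathbb E\min\{1,Z^N\}\le r\delta+\Delta,\qquad\mathbb E\,\mu^N(H)\le3(32/\delta)^r\Delta,
$$
*where*
$$
\Delta:=41\Big(\frac m{\delta T_0}\Big)^{1/3}+\frac{4rT}{\delta N}+2\bigg[\frac N{T_0}\Big(\frac{16N}{m^2}\Big)^r\bigg]^{1/2}. \tag{3}
$$

*Proof.* See Appendix C. ∎

Informally, the mechanism is as follows. After the first $T_0$ resampling steps, only about $N/T_0$ families survive. A sweep then visits the labels in turn. When it reaches $x$, it temporarily multiplies the weight of $(x,+)$ by $m/\delta$ and that of $(x,-)$ by $1/m$.

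In ASMC, labels and signs stay attached from the start. When there are far fewer families than labels, a family with sign $-$ rarely shares its label with one of sign $+$. It suffers a penalty of order $m$, which a sufficiently large family survives.

In DaC-SMC, the merge pairs every surviving label with both signs. Each group $(x,-)$ now competes with a group $(x,+)$, and its penalty is of order $m^2$. It survives with probability of order $N/m^2$. After $r$ sweeps, about $(N/T_0)(N/m^2)^r$ groups with all signs negative remain, which accounts for the last term in (3).

## 4. Finite-sample comparison

We begin with the part of the asymptotic comparison that holds for all $N$.

**Theorem 1 (Comparison in $L^1$).** *For every model, $N\ge1$ and $\varphi$,*
$$
\mathbb E|\rho^N(\varphi)-\rho(\varphi)|\le19\sqrt{1+\sigma^2}\;\frac{\sigma(\varphi)}{\sqrt N}\le\frac{19M\|\varphi\|}{\sqrt N}.
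$$

*Proof.* See Appendix B. ∎

Our lower bounds establish the following two forms of failure:
$$
\mathbb E\min\{1,Z^N\}\le\varepsilon, \tag{4}
$$
$$
\mu(H)\ge1-\varepsilon\quad\text{and}\quad\mathbb E\,\mu^N(H)\le\varepsilon. \tag{5}
$$
Under (4), $Z^N\le\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$, although $Z=1$. By unbiasedness, (4) is equivalent to $\mathbb E|Z^N-1|\ge2(1-\varepsilon)$. This is close to $2$, the trivial upper bound for a non-negative unbiased estimator.

**Theorem 2 (One merge can square the number of particles).** *For every $\varepsilon\in(0,1)$, there is a $C<\infty$ with the following property. For all sufficiently large integers $n$, some sweep model with two leaves satisfies*
$$
\sigma^2\le C\sqrt n,\qquad M\le\varepsilon n,
$$
*and both (4) and (5) hold for all $n\le N\le n/\varepsilon$.*

*Proof.* See Appendix D. ∎

On this model, Proposition 1 gives $\operatorname{Var}Z_{\rm smc}^N\le C\sqrt n/N$ for every $N$. With $N=n$ particles, ASMC's variance therefore tends to zero as $n$ grows, while DaC-SMC fails.

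Theorem 1 shows that $n$ must be of order $\sigma^4$ in this example. Hence the factor $\sqrt{1+\sigma^2}$ in Theorem 1 cannot be replaced by one that is $o(\sigma)$. Equivalently, fix an accuracy $\varepsilon\in(0,1)$ and define a model's *particle requirement* as the least $N_0$ such that $\mathbb E|Z^N-1|\le\varepsilon$ for all $N\ge N_0$. The largest particle requirement among models with $\sigma^2\le v$ is $\Theta(v^2)$ as $v\to\infty$.

The tree in Theorem 2 is much deeper than $\sigma^2$. If we instead measure difficulty by $M$, which controls ASMC's error for all bounded test functions on static models, then the answer depends on the number of leaves.

**Theorem 3 (Upper bound for $k$ leaves).** *For every $k\ge2$ and $\varepsilon\in(0,1)$, there is a $C<\infty$ such that every static model with $k$ leaves satisfies*
$$
\mathbb E|\rho^N(\varphi)-\rho(\varphi)|\le\varepsilon\|\varphi\|\qquad\text{for all }\varphi\text{ and all }N\ge CM^{2-1/k}.
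$$

*Proof.* See Appendix E. ∎

**Theorem 4 (Lower bounds in terms of $M$).** *Let $\varepsilon\in(0,1)$.*

*(a) For every $k\ge2$, there is a $C<\infty$ such that, for all sufficiently large $n$, some sweep model with $k$ leaves and $M\le n$ satisfies (4) and (5) whenever*
$$
Cn\le N\le n^{2-1/k}/C .
$$

*(b) There is a $C<\infty$ such that, for all sufficiently large $n$, some sweep model with $\lceil\log_2n\rceil+1$ leaves and $M\le n$ satisfies (4) whenever*
$$
Cn(\log n)^2\le N\le\frac{n^2}{C(\log n)^2}.
$$

*Proof.* See Appendix D. ∎

The largest particle requirement among static models with $k$ leaves and $M\le n$ is therefore $\Theta(n^{2-1/k})$. With no restriction on the number of leaves, Theorems 1 and 4(b) place it between orders $n^2/(\log n)^2$ and $n^2$.

Lastly, the $L^1$ norm in Theorem 1 cannot be replaced by any higher $L^p$ norm.

**Theorem 5 (No comparison in $L^p$ for $p>1$).** *For every $r\ge1$, there are a fixed tree with $r+1$ leaves and a family of static models on it, indexed by $\delta\in(0,1/2]$, such that $M\le1+9r/4$ for all $\delta$ and*
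$$
\lim_{\delta\to0}\mathbb E|Z^N-1|^p=\infty\qquad\text{for every }N\ge2\text{ and }p>1+\frac1{2r}.
$$
*For $r=1$, the tree has three nodes, $\operatorname{Var}Z_{\rm smc}^N\le5/(4N)$, and $\operatorname{Var}Z^N\to\infty$.*

*Proof.* See Appendix F. ∎

Each of these models has bounded weights, but the bound is not uniform in $\delta$.

### 4.1. Methods of proof

For Theorem 1, we run DaC-SMC level by level. The conditional variance of each martingale increment is at most a product of two random factors: the current total mass, and a term whose mean is that level's contribution to $\sigma^2(\varphi)/N$. These factors can be strongly correlated. Working in $L^1$ lets us separate them with the Cauchy–Schwarz inequality, and a pointwise inequality bounds the running maximum of the mass without reference to the depth.

For Proposition 2, we follow the mass of each label through the sweeps. At the extreme point of (2), the negative part of a label is either extinct or much heavier than its positive part. An exponential supermartingale, modelled on the Laplace transform of a critical branching process, shows that the positive part rarely shrinks much. Together, these facts give a recursion for a truncated square-root moment.

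For Theorem 3, we extend the two-particle expansion of [2] to static models on trees. At most $k$ coalescences matter in any term. A term with $l$ of them is $O(M^{2l-1}/N^l)$, after summation over their locations, outside a set of small target probability. We discard that set before taking second moments, as in [3].

## 5. Discussion

The ordering in [11] compares the leading terms of two variances. Our results show that DaC-SMC's leading term can remain uninformative long after ASMC has become accurate. A merge reduces the conditional variance of the current estimate, but it also creates new combinations of particles, which compete in later resampling steps.

The examples use deliberately unfavourable auxiliary measures, although these are the same for both algorithms and each level is within $\chi^2$-divergence $15$ of the target. They limit what a general theorem can say, and they do not describe typical applications. They also use multinomial resampling at every node, as in [11], including nodes with constant weights. We make no claim about adaptive or lower-variance resampling. Our upper bounds measure ASMC's performance through $\sigma^2$ and $M$, rather than through its error at one particular $N$.

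Two quantitative questions remain. The first is to close the logarithmic gap between Theorems 1 and 4(b). The second is to find the exponent of $M$ for models with $k$ leaves that are not static. Our results place it between $2-1/k$ and $2$.

# Appendices

## A. Notation for the proofs

Let $\mathcal F_t$ be generated by the particles in levels $0,\dots,t$, and let $\mathcal F_{-1}$ be trivial. Write $\gamma_t^N$, $\bar\gamma_t^N$ and $\mathcal Z_t^N$ for the products of $\gamma_u^N$, $\bar\gamma_u^N$ and $\mathcal Z_u^N$ over $u\in\mathcal L_t$. Given $\mathcal F_{t-1}$, the nodes of $\mathcal L_t$ sample independently. Hence
$$
\bar\gamma_0^N=K_0,\qquad\bar\gamma_t^N=(w_{t_-}\gamma_{t-1}^N)\times K_t,\qquad\mathbb E[\gamma_t^N(f)\mid\mathcal F_{t-1}]=\bar\gamma_t^N(f). \tag{6}
$$
By induction, $\mathbb E\gamma_t^N(f)=\mathbb E\bar\gamma_t^N(f)=\gamma_t(f)$.

Multiplying $\gamma_{u_-}$ by a constant multiplies $\gamma_u$ and $\gamma_u^N$ by that constant and divides the next weight function by it. The law of the particles and the estimator $\rho^N$ are unchanged. In Appendices B and E, we therefore assume that every $\gamma_u$ is a probability measure, so that $\gamma_t=\pi_t$ and $h_t=f_t^1$.

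## B. Proofs of Proposition 1 and Theorem 1

Set $Y_{-1}^\varphi:=\rho(\varphi)$ and $Y_t^\varphi:=\gamma_t^N(f_t^\varphi)$. By (6), this is a bounded martingale ending at $Y_T^\varphi=\rho^N(\varphi)$.

*Proof of Proposition 1.* In this proof, all particle measures are those of ASMC. The conditional variance of the $t$th increment of $Y^\varphi$ is
$$
N^{-1}(\bar\gamma_t^N\times\bar\gamma_t^N)(\Phi_t),\qquad\Phi_t(x,x'):=\tfrac12\big(f_t^\varphi(x)-f_t^\varphi(x')\big)^2 .
$$
If a bounded function $\Phi$ vanishes on the diagonal, then
$$
\mathbb E[(\gamma_s^N\times\gamma_s^N)(\Phi)\mid\mathcal F_{s-1}]=(1-N^{-1})(\bar\gamma_s^N\times\bar\gamma_s^N)(\Phi).
$$
In a static model, $\bar\gamma_s^N=w_{s_-}\gamma_{s-1}^N$ for $s\ge1$, and $w_{s_-}(x)w_{s_-}(x')\Phi(x,x')$ again vanishes on the diagonal. Iterating down to level zero gives
$$
\mathbb E(\bar\gamma_t^N\times\bar\gamma_t^N)(\Phi_t)=(1-N^{-1})^t\operatorname{Var}_{\pi_t}(f_t^\varphi).
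$$
Summing over $t$ proves the claim. ∎

For Theorem 1, we need two lemmas. The first is a conditional form of [10, Corollary 1].

**Lemma 1 (One level).** *For every bounded $f$ and constant $c$,*
$$
\operatorname{Var}\big(\gamma_t^N(f)\mid\mathcal F_{t-1}\big)\le N^{-1}\mathcal Z_t^N\,\bar\gamma_t^N\big((f-c)^2\big).
$$

*Proof.* Choose a permutation $\varsigma_u$ of $\{1,\dots,N\}$ for each $u\in\mathcal L_t$. Given $\mathcal F_{t-1}$, the $N$ tuples $(X_u^{\varsigma_u(i)})_{u\in\mathcal L_t}$ are independent with law $\bar\gamma_t^N/\mathcal Z_t^N$. The stated bound therefore holds for
$$
N^{-1}\mathcal Z_t^N\sum_{i=1}^Nf\big((X_u^{\varsigma_u(i)})_{u\in\mathcal L_t}\big).
$$
The average of these quantities over all choices of permutations is $\gamma_t^N(f)$, and variance is convex. ∎

**Lemma 2 (Lenglart [13]).** *Let $(Y_t)_{t=-1}^T$ be a square-integrable martingale, and let $Q^2:=\sum_{t=0}^T\operatorname{Var}(Y_t\mid\mathcal F_{t-1})$. Then $\mathbb E\max_t|Y_t-Y_{-1}|\le3\,\mathbb EQ$.*

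*Proof.* Stop the martingale just before the predictable partial sums of $Q^2$ exceed $z^2$. Kolmogorov's maximal inequality gives
$$
\mathbb P\big(\max_t|Y_t-Y_{-1}|>z\big)\le\mathbb P(Q>z)+\mathbb E\min\{1,Q^2/z^2\}.
$$
Integrate over $z>0$. ∎

*Proof of Theorem 1.* Define
$$
V^\varphi:=\sum_{t=0}^T\bar\gamma_t^N\big((f_t^\varphi-\rho(\varphi))^2\big),\qquad\mathcal Z^*:=\max_t\mathcal Z_t^N,\qquad z:=\mathbb E\mathcal Z^* .
$$
Since $\pi_t(f_t^\varphi)=\rho(\varphi)$, we have $\mathbb EV^\varphi=\sigma^2(\varphi)$. Since the weights are bounded, $z<\infty$. Lemmas 1 and 2 and the Cauchy–Schwarz inequality give
$$
\mathbb E\max_t|Y_t^\varphi-\rho(\varphi)|\le3\,\mathbb E\sqrt{\mathcal Z^*V^\varphi/N}\le3\sigma(\varphi)\sqrt{z/N}. \tag{7}
$$
To bound $z$, integrate the inequality $1\le2h_t+(h_t-1)^2$ against $\bar\gamma_t^N$. This yields $\mathcal Z_t^N\le2Y_{t-1}^1+V^1$ for every $t$. Applying (7) with $\varphi=1$, we find that
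$$
z\le2+6\sigma\sqrt z+\sigma^2\le2+19\sigma^2+z/2 .
$$
Hence $z\le38(1+\sigma^2)$. Substituting this into (7) proves the first inequality, because $3\sqrt{38}<19$. The second follows from $1+\sigma^2\le M$ and $\sigma^2(\varphi)\le M\|\varphi\|^2$. ∎

## C. Proof of Proposition 2

In a sweep model, $\gamma_t=a_t\lambda$, so $\pi_t(h_t^2)=\lambda(a_t)\lambda(1/a_t)$. This equals one for $t\le T_0$. During a sweep, the identity $\sum_{i\in\mathbb Z}2^{-|i|}=3$ gives
$$
\lambda(a_t)\le1+\frac\delta m\sum_x2^{\ell+d-|s-s_x|}\le4,\qquad\lambda(1/a_t)\le1+\frac1m\sum_x2^{\ell-|s-s_x|}\le4. \tag{8}
$$
Thus $\sigma^2\le15r\tau\le45rm$ and $M\le T_0+1+48rm$. A union bound gives $\mu(H)\ge1-r\delta$.

For the rest of this appendix, assume that $2T\le N\le m^2/128$, and set
$$
\Lambda:=\frac{m^2}{16N}\ge8,\qquad\eta:=\Big(\frac m{\delta T_0}\Big)^{1/3},\qquad\Theta_j:=\frac{12\cdot2^jm}{\eta N}.
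$$

Let $\mathcal G_t$ be generated by all the side branches and by the spine up to level $t$. Let $\nu_t$ be the particle measure of the spine node at level $t$, divided by the function $a_t$. Then $\nu_T=\rho^N$.

For sweep $j$, let $\nu_{j,0}$ be the product of $\nu_{t_{j-1}}$ with the empirical distribution at the top of side branch $j$. For $1\le s\le\tau$, let $\nu_{j,s}:=\nu_t$, where $t=t_{j-1}+s$. The side branches have unit mass, so the algorithm takes the form
$$
\mathcal Z_t^N=\nu_{j,s-1}(a_t),\qquad\nu_{j,s}=\sum_{i=1}^N\frac{\mathcal Z_t^N}{Na_t(X^i)}\,\delta_{X^i}, \tag{9}
$$
where, given $\mathcal G_{t-1}$, the $X^i$ are independent with law $a_t\nu_{j,s-1}/\mathcal Z_t^N$. In particular, $s\mapsto\nu_{j,s}(B)$ is a martingale for every set $B$.

Let $P_j$ be the fraction of $+$ signs at the top of side branch $j$, and define
$$
\Omega_j:=\Big\{P_j\ge\frac\delta2,\ \ \sum_{t=t_{j-1}+1}^{t_j}\mathcal Z_t^N\le N\Theta_j\Big\}\in\mathcal G_{t_j},\qquad\Omega_*:=\bigcap_{j=1}^r\Omega_j .
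$$

**Lemma 3 (Exceptional events).** $\mathbb P(\Omega_*^c)\le\eta+4rT/(\delta N)$.

*Proof.* Along a side branch, the fraction of $+$ signs is a martingale with mean $\delta$. Each of its at most $T$ sampling steps adds at most $\delta/N$ to the variance. By Chebyshev's inequality, $\mathbb P(P_j<\delta/2)\le4T/(\delta N)$.

By (8), the sum in the definition of $\Omega_j$ has mean at most $4\tau\le12m$. It therefore exceeds $N\Theta_j$ with probability at most $2^{-j}\eta$. Sum over $j$. ∎

We follow the masses
$$
W_j(x):=\nu_{t_j}\big(\text{label }x,\ y_1=\dots=y_j=-\big),\qquad j=0,\dots,r .
$$
They satisfy $\sum_xW_0(x)=1$ and $\sum_xW_r(x)=\rho^N(H)$. A classical estimate for Wright–Fisher genealogies (cf. [8, 9]) shows that $W_0$ is concentrated on few labels.

**Lemma 4 (Initial steps).** $\mathbb E\sum_x\sqrt{W_0(x)}\le2\sqrt{N/T_0}$.

*Proof.* Let $J_i$ be the number of distinct ancestors at level $T_0-i$ of the spine particles at level $T_0$. The weights on these levels are constant. So, given $J_i=q$, the variable $J_{i+1}$ counts the distinct values among $q$ independent uniform draws from $\{1,\dots,N\}$. By Bonferroni's inequality and $q\le N$, its conditional mean is
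$$
N\big(1-(1-N^{-1})^q\big)\le q-\frac{q(q-1)}{2N}+\frac{q(q-1)(q-2)}{6N^2}\le q-\frac{(q-1)^2}{3N}.
$$
By Jensen's inequality, the positive numbers $e_i:=\mathbb EJ_i-1$ satisfy $e_{i+1}\le e_i-e_i^2/(3N)$. Hence $1/e_{i+1}\ge1/e_i+1/(3N)$, and
$$
\mathbb EJ_{T_0}\le1+3N/T_0\le4N/T_0 .
$$
At most $J_{T_0}$ labels have $W_0(x)>0$, so $\sum_x\sqrt{W_0(x)}\le\sqrt{J_{T_0}}$. Jensen's inequality completes the proof. ∎

The next lemma says that a mass made of small atoms is unlikely to shrink much, even after biasing the law by a second mass.

**Lemma 5 (Persistence).** *Let $(U_s,V_s)_{s=0}^L$, with $L\le N/2$, be non-negative, integrable and adapted to a filtration $(\mathcal H_s)$. Let $(b_s)_{s=1}^L$ be non-negative and predictable. Suppose that, given $\mathcal H_{s-1}$, the pair $(U_s,V_s)$ is a sum of $N$ independent copies of a non-negative pair $(\xi,\zeta)$ with mean $(U_{s-1},V_{s-1})/N$ and $\xi\le b_s$. Then, for every $\Theta>0$,*
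$$
\mathbb E\Big[V_L\,\mathbf 1\Big\{U_L\le\frac{U_0}8,\ \sum_{s=1}^Lb_s\le\Theta\Big\}\,\Big|\,\mathcal H_0\Big]\le V_0\exp\Big(-\frac{U_0}{8\Theta}\Big).
$$

*Proof.* Put $c:=1-N^{-1}$. For an $\mathcal H_{s-1}$-measurable $\alpha\ge0$,
$$
e^{-\alpha\xi}\le\frac1{1+\alpha\xi}\le1-\frac{\alpha\xi}{1+\alpha b_s}.
$$
With all expectations conditional on $\mathcal H_{s-1}$, it follows that
$$
\mathbb E[V_se^{-\alpha U_s}]=N\,\mathbb E[\zeta e^{-\alpha\xi}]\,\big(\mathbb Ee^{-\alpha\xi}\big)^{N-1}\le V_{s-1}\exp\Big(-\frac{c\alpha U_{s-1}}{1+\alpha b_s}\Big). \tag{10}
$$
Let $\theta_s:=b_1+\dots+b_s$, with $\theta_0:=0$. On $\{\theta_s\le\Theta\}$, define the predictable quantity $\alpha_s:=c^{L-s}/(2\Theta-\theta_s)$. On this event,
$$
\frac{c\alpha_s}{1+\alpha_sb_s}=\frac{c^{L-s+1}}{2\Theta-\theta_s+c^{L-s}b_s}\ge\alpha_{s-1}.
$$
By (10), $V_se^{-\alpha_sU_s}\mathbf 1\{\theta_s\le\Theta\}$ is a supermartingale. We have $\alpha_L\le1/\Theta$. Also $\alpha_0\ge1/(4\Theta)$, because $c^L\ge1-L/N\ge1/2$. The expectation in the statement is therefore at most $e^{U_0/(8\Theta)}\,V_0\,e^{-U_0/(4\Theta)}$. ∎

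For $\kappa>0$, define the concave function $\psi_\kappa(z):=\min\{z,\kappa\sqrt z\}$ on $[0,\infty)$.

**Lemma 6 (One sweep).** *For every $j$, $x$ and $\kappa>0$,*
$$
\mathbb E\big[\psi_\kappa(W_j(x))\mathbf 1_{\Omega_j}\mid\mathcal G_{t_{j-1}}\big]\le\psi_{\kappa'}(W_{j-1}(x)),\qquad\kappa':=\frac\kappa{\sqrt\Lambda}+2\sqrt{\frac{\Theta_j}\delta}.
$$

*Proof.* We condition on $\mathcal G_{t_{j-1}}$ throughout and write $W:=W_{j-1}(x)$. We may assume that $W>0$ and $P_j\ge\delta/2$, since the left-hand side vanishes otherwise.

Consider the two states with label $x$ and $y_1=\dots=y_{j-1}=-$. Let $U_s$ be the $\nu_{j,s}$-mass of the one with $y_j=+$, and $V_s$ that of the one with $y_j=-$. Then
$$
U_0=P_jW\ge\delta W/2,\qquad V_0\le W,\qquad V_\tau=W_j(x).
$$
Since $a_t\ge1$ where $y_j=+$, (9) shows that Lemma 5 applies with $b_s:=\mathcal Z_{t_{j-1}+s}^N/N$ and $L:=s_x\le\tau\le N/2$.

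The event $\Omega':=\{b_1+\dots+b_L\le\Theta_j\}$ contains $\Omega_j$ and is determined by step $L$. By Jensen's inequality and the martingale property of $V$,
$$
\mathbb E[\psi_\kappa(V_\tau)\mathbf 1_{\Omega_j}]\le\mathbb E[\psi_\kappa(V_L)\mathbf 1_{\Omega'}].
$$
The right-hand side is at most $\mathbb EV_L\le W$. It remains to bound it by $\kappa'\sqrt W$.

At step $L$, the function (2) equals $m/\delta$ at the first state and $1/m$ at the second. The first state holds at most $N$ particles, so $U_L\le Nb_L\delta/m$. Each particle in the second state has mass $mb_L$. Consequently,
$$
V_L=0\qquad\text{or}\qquad V_L\ge\frac{m^2}{\delta N}\,U_L. \tag{11}
$$

On $\{U_L>U_0/8\}$, we have $U_L>\delta W/16$, so (11) gives $V_L=0$ or $V_L\ge\Lambda W$. In both cases $\psi_\kappa(V_L)\le\kappa V_L/\sqrt{\Lambda W}$. This event thus contributes at most $\kappa\sqrt{W/\Lambda}$.

On $\{U_L\le U_0/8\}\cap\Omega'$, we use $\psi_\kappa(V_L)\le V_L$. By Lemma 5 and the inequality $e^{-z}\le1/(2\sqrt z)$, this event contributes at most
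$$
W\exp\Big(-\frac{\delta W}{16\Theta_j}\Big)\le2\sqrt{\frac{\Theta_jW}\delta}.
$$
The two bounds add up to $\kappa'\sqrt W$. ∎

*Proof of Proposition 2, concluded.* Set $\kappa_r:=1$ and $\kappa_{j-1}:=\kappa_j/\sqrt\Lambda+2\sqrt{\Theta_j/\delta}$. Since $\Theta_j=2^{j-1}\Theta_1$ and $\Lambda\ge8$,
$$
\kappa_0=\Lambda^{-r/2}+2\sqrt{\frac{\Theta_1}\delta}\sum_{j=1}^r\Big(\frac2\Lambda\Big)^{(j-1)/2}\le\Lambda^{-r/2}+4\sqrt{\frac{24m}{\eta\delta N}}.
$$
Now $\min\{1,\rho^N(H)\}\le\sum_x\psi_1(W_r(x))$. Applying Lemma 6 for $j=r,\dots,1$, and then Lemma 4, gives
$$
\mathbb E\big[\min\{1,\rho^N(H)\}\mathbf 1_{\Omega_*}\big]\le2\kappa_0\sqrt{\frac N{T_0}}\le2\sqrt{\frac N{T_0\Lambda^r}}+40\eta .
$$
Here we used $m/(\delta T_0)=\eta^3$ and $8\sqrt{24}<40$. With Lemma 3, this proves that
$$
\mathbb E\min\{1,\rho^N(H)\}\le\Delta. \tag{12}
$$
Because $\mathbb E\rho^N(H^c)=\mu(H^c)\le r\delta$, the bound for $Z^N$ follows.

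For the normalized estimate, we need a lower bound on $Z^N$. We may assume that $\Delta<1$, as the claim is trivial otherwise. Then $\eta<1$ and
$$
\Theta_1=24\eta^2\delta T_0/N\le6\eta^2\le\Delta .
$$
Let $Q_j:=\nu_{t_j}(y_1=\dots=y_j=+)$, so that $Q_0=1$ and $Q_r\le Z^N$. Apply Lemma 5 to sweep $j$ with
$$
U_s:=\nu_{j,s}(y_1=\dots=y_j=+),\qquad V_s:=1,\qquad L:=\tau,
$$
taking $\zeta=1/N$ and the same $b_s$ as before. If $P_j\ge\delta/2$ and $Q_{j-1}\ge(\delta/16)^{j-1}$, then $U_0\ge8(\delta/16)^j$. Hence
$$
\mathbb P\big(\Omega_j,\ Q_{j-1}\ge(\delta/16)^{j-1},\ Q_j<(\delta/16)^j\big)\le e^{-(\delta/16)^j/\Theta_j}\le\Theta_j(16/\delta)^j .
$$
Summing over $j$ and using Lemma 3,
$$
\mathbb P\big(Z^N<(\delta/16)^r\big)\le\Delta+(32/\delta)^r\Delta .
$$
Outside this event, $\mu^N(H)\le(16/\delta)^r\min\{1,\rho^N(H)\}$. Combining these facts with (12) gives $\mathbb E\mu^N(H)\le3(32/\delta)^r\Delta$. ∎

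## D. Proofs of Theorems 2 and 4

Given $r$ and $\varepsilon$, let $\delta$ be the power of two in $(\varepsilon/(4r),\varepsilon/(2r)]$, and set $\varepsilon':=(\varepsilon/3)(\delta/32)^r$. Suppose that $2T\le N\le m^2/128$. By Proposition 2, $\Delta\le\varepsilon/2$ implies (4), and $\Delta\le\varepsilon'$ implies both (4) and (5). In each construction below, the condition $\ell+d\le m$ holds for large $n$.

*Proof of Theorem 2.* Take $r=1$ and set
$$
\alpha:=\frac{\delta\varepsilon'}{12},\qquad\beta:=\frac{24}{\varepsilon\varepsilon'\sqrt\alpha},\qquad T_0:=\lceil\alpha n\rceil .
$$
Let $m$ be the power of two in $[\beta\sqrt n,2\beta\sqrt n)$. Then $\sigma^2\le90\beta\sqrt n$, and both $T/n$ and $M/n$ tend to $\alpha$. For large $n$, we thus have $M\le\varepsilon n$ and $2T\le n$. Also $n/\varepsilon\le m^2/128$, by the choice of $\beta$. Uniformly over $n\le N\le n/\varepsilon$,
$$
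\Delta\le o(1)+\frac{4\alpha}\delta+\frac8{\varepsilon\beta\sqrt\alpha}=o(1)+\frac{2\varepsilon'}3 ,
$$
which is at most $\varepsilon'$ for large $n$. ∎

*Proof of Theorem 4(a).* Take $r=k-1$ and $T_0:=\lceil n/2\rceil$. Fix $\alpha>0$ such that $41(2\alpha/\delta)^{1/3}\le\varepsilon'/3$ and $48r\alpha\le1/4$. Let $m$ be the power of two in $(\alpha n/2,\alpha n]$.

For large $n$, we have $T\le M\le n$ and $n^{2-1/k}\le m^2/128$. If $C\ge2$ and $Cn\le N\le n^{2-1/k}/C$, then Proposition 2 applies. Since $N^{r+1}\le n^{2r+1}/C^k$,
$$
\Delta\le\frac{\varepsilon'}3+\frac{4r}{\delta C}+2\bigg[\frac2{C^k}\Big(\frac{64}{\alpha^2}\Big)^r\bigg]^{1/2}.
$$
This is at most $\varepsilon'$ once $C$ is large enough in terms of $k$ and $\varepsilon$. ∎

*Proof of Theorem 4(b).* Take $r=\lceil\log_2n\rceil$ and $T_0:=\lceil n/2\rceil$. Fix $\alpha\in(0,1/96]$ such that $41(2\alpha)^{1/3}\le\varepsilon/6$. Let $m$ be the power of two in $(\alpha\delta n/2,\alpha\delta n]$. Then $48rm\le n/4$, so $T\le M\le n$ for large $n$.

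Moreover, $m\ge\alpha\varepsilon n/(8r)$. If $C$ is large enough in terms of $\varepsilon$, every $N$ in the stated range therefore satisfies $2T\le N\le m^2/128$. For such $N$, we have $(16N/m^2)^r\le8^{-r}\le n^{-3}$ and $N/T_0\le2n$. Hence
$$
\Delta\le\frac\varepsilon6+\frac{16r^2n}{\varepsilon N}+\frac3n ,
$$
which is at most $\varepsilon/2$ for large $C$ and $n$. ∎

## E. Proof of Theorem 3

Let $A_u$ be the set of leaves in $\mathbb T_u$. For a set $A$ of leaves, let $\lambda_A:=\prod_{v\in A}K_v$, and write $\lambda:=\lambda_{A_{\mathfrak r}}$. Define the positive probability densities
$$
p_u:=\frac{d\gamma_u}{d\lambda_{A_u}},\qquad g:=\frac{d\mu}{d\lambda}.
$$
A superscript $B$ denotes the marginal density of the coordinates in $B$, with $p_u^\emptyset=g^\emptyset=1$. For $S\subseteq\mathbb T$, set
$$
A(S):=\bigcup_{u\in S}A_u,\qquad B_u(S):=A\big((S\cap\mathbb T_u)\setminus\{u\}\big),\qquad q_S:=\prod_{u\in S}\frac{p_u}{p_u^{B_u(S)}}.
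$$
The function $q_S$ depends only on the coordinates in $A(S)$.

For $B\subseteq A$, let $\lambda_A^{[B]}$ be the law of the following pair $(x,x')$. Draw $x$ from $\lambda_A$, set $x'_B:=x_B$, and draw $x'_{A\setminus B}$ independently from $\lambda_{A\setminus B}$.

**Lemma 7 (Second moments).** *Let $S$ contain each node of $\mathbb T_u$ independently with probability $1/N$. In a static model,*
$$
\mathbb E\big[\gamma_u^N(dx)\gamma_u^N(dx')\big]=\mathbb E_S\Big[\frac{p_u(x)p_u(x')}{q_S(x)}\,\lambda_{A_u}^{[A(S)]}(dx,dx')\Big].
$$

*Proof.* For a leaf, $p_u=q_S=1$, and this is the usual formula for an empirical measure.

Suppose that it holds for the children of $u$. They are independent, and
$$
\bar\gamma_u^N=\frac{p_u}{\prod_{v\in\mathcal C_u}p_v}\prod_{v\in\mathcal C_u}\gamma_v^N .
$$
So the formula holds for $\bar\gamma_u^N$, with $S$ restricted to $\mathbb T_u\setminus\{u\}$. Given the children, the mean of $(\gamma_u^N\times\gamma_u^N)(\Phi)$ is
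$$
(1-N^{-1})\iint\Phi(x,x')\,\bar\gamma_u^N(dx)\bar\gamma_u^N(dx')+N^{-1}\iint\Phi(x,x)\,\bar\gamma_u^N(dx)\bar\gamma_u^N(dx').
$$
The first term accounts for the sets that omit $u$. In the expectation of the second, integrating out $x'$ leaves the density
$$
p_u\,p_u^{A(S)}/q_S=p_u^2/q_{S\cup\{u\}}.
$$
Since $A(S\cup\{u\})=A_u$, this accounts for the sets that contain $u$. ∎

**Lemma 8 (At most $k$ coalescences).** *In a static model with $k$ leaves, $\operatorname{Var}\rho^N(f)\le\mu(f^2G)$ for every bounded $f$, where*
$$
G:=\sum_{R\subseteq\mathbb T:\ 1\le|R|\le k}N^{-|R|}\,\frac{g^{A(R)}}{q_R}.
$$

*Proof.* Since $\rho^N=(g/p_{\mathfrak r})\gamma_{\mathfrak r}^N$, Lemma 7 gives
$$
\mathbb E[\rho^N(f)^2]=\mathbb E_S\iint\frac{f(x)g(x)f(x')g(x')}{q_S(x)}\,\lambda^{[A(S)]}(dx,dx').
$$
The empty set contributes at most $\mu(f)^2$. For the other sets, use $f(x)f(x')\le(f(x)^2+f(x')^2)/2$ and symmetry to obtain
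$$
\operatorname{Var}\rho^N(f)\le\mathbb E_S\big[\mathbf 1\{S\ne\emptyset\}\,\mu(f^2g^{A(S)}/q_S)\big].
$$
For each leaf in $A(S)$, select the first element of $S$ on the path from that leaf to the root. Let $S^\circ$ be the set of selected nodes, so that $1\le|S^\circ|\le k$ when $S\ne\emptyset$. Then $A(S^\circ)=A(S)$, and $B_u(S^\circ)=B_u(S)$ for every $u$. Each $u\in S\setminus S^\circ$ has $B_u(S)=A_u$ and contributes a factor of one to $q_S$. Hence $q_S=q_{S^\circ}$. The claim follows because
$$
\mathbb P(S^\circ=R)\le\mathbb P(R\subseteq S)=N^{-|R|}.\qquad∎
$$

*Proof of Theorem 3.* We first factorize the terms of $G$. Partition a non-empty $R$ into classes by grouping nodes that have the same nearest strict ancestor in $R$. The nodes without such an ancestor form one further class. For a class $\mathcal A$, the sets $(A_v)_{v\in\mathcal A}$ are disjoint. Their union $A(\mathcal A)$ equals $B_u(R)$ if the common ancestor is $u$, and equals $A(R)$ for the further class. Therefore
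$$
\frac{g^{A(R)}}{q_R}=\prod_{u\in R}\frac{g^{A_u}}{p_u}\ \prod_{u\in R:\,B_u(R)\ne\emptyset}\frac{p_u^{B_u(R)}}{g^{B_u(R)}}\ \prod_{\mathcal A:\,|\mathcal A|\ge2}\frac{g^{A(\mathcal A)}}{\prod_{v\in\mathcal A}g^{A_v}}. \tag{13}
$$
Singleton classes are omitted because their factors equal one. Suppose that the second product has $i$ factors and the third has $i'$. There are then $i+1$ classes, $i'$ of which have at least two elements. So $i+i'\le|R|-1$.

Next, consider the four functions
$$
F_1:=\sum_u\frac{g^{A_u}}{p_u},\qquad F_2:=\sum_u\sum_{B\subseteq A_u}\frac{p_u^B}{g^B},\qquad F_3:=\sum_{B\subseteq A_{\mathfrak r}}g^B,\qquad F_4:=\sum_{B\subseteq A_{\mathfrak r}}\frac1{g^B}.
$$
For $u\in\mathcal L_t$, the ratio $g^{A_u}/p_u$ is a conditional expectation of $h_t$ under $\pi_t$. Jensen's inequality gives $\mu(g^{A_u}/p_u)\le\pi_t(h_t^2)$. Similarly, $\mu(g^B)\le\lambda(g^2)=\pi_0(h_0^2)\le M$. Also $\mu(p_u^B/g^B)=\mu(1/g^B)=1$. Each level has at most $k$ nodes and $T+1\le M$, so
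$$
\mu(F_1)\le kM,\qquad\mu(F_2)\le k2^kM,\qquad\mu(F_3)\le2^kM,\qquad\mu(F_4)\le2^k .
$$
Let $\eta:=\varepsilon/9$ and $\beta:=k2^k/\eta$. By Markov's inequality, the set
$$
D:=\{F_1,F_2,F_3\le\beta M\text{ and }F_4\le\beta\}
$$
satisfies $\mu(D^c)\le4\eta$.

On $D$, every factor in the last two products of (13) is at most $\beta^{k+1}M$. The first product, summed over all $R$ of size $l$, is at most $F_1^l$. Hence, on $D$,
$$
G\le\sum_{l=1}^k\Big(\frac{\beta M}N\Big)^l(\beta^{k+1}M)^{l-1}\le\beta^{k(k+2)}\sum_{l=1}^k\frac{M^{2l-1}}{N^l}.
$$
Take $C:=k\beta^{k(k+2)}/\eta^2$. If $N\ge CM^{2-1/k}$, then $M^{2l-1}/N^l\le M^{l/k-1}/C^l\le1/C$ for every $l\le k$. Thus $G\le\eta^2$ on $D$.

Finally, apply Lemma 8 to $\varphi\mathbf 1_D$ and unbiasedness to $\mathbf 1_{D^c}$:
$$
\mathbb E|\rho^N(\varphi)-\rho(\varphi)|\le\sqrt{\operatorname{Var}\rho^N(\varphi\mathbf 1_D)}+2\|\varphi\|\mu(D^c)\le9\eta\|\varphi\|=\varepsilon\|\varphi\|.\qquad∎
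$$

## F. Proof of Theorem 5

Take a spine with nodes at levels $0,\dots,r$. For $j=1,\dots,r$, attach to its level-$j$ node a side branch with nodes at levels $0,\dots,j-1$. The spine's leaf draws $x\in\{0,1\}$, with $x=1$ having probability $\delta$. The leaf of side branch $j$ draws $y_j$ uniformly from $\{-1,1\}$. The target is the product $\lambda$ of these laws.

Define the auxiliary measures as in Section 3.1, now with $a_0:=1$ and $a_j:=\delta^{-xy_j}$, so that $w=1/a_r$. For $j\ge1$,
$$
\lambda(a_j)=\lambda(1/a_j)=\tfrac32-\delta+\tfrac12\delta^2\le\tfrac32 .
$$
Hence $\sigma^2\le5r/4$ and $M\le1+9r/4$. Proposition 1 gives the claim about ASMC.

Fix $N\ge2$. Below, $c$ denotes positive constants that depend only on $N$, $r$ and $p$. As before, let $\nu_j$ be the spine's particle measure at level $j$ divided by $a_j$, so that $\nu_r=\rho^N$. Write $W_j:=\nu_j(x=1)$.

With probability at least $c\delta$, exactly one particle at the spine's leaf has $x=1$, and both signs are present at the top of every side branch. We work on this event, on which $W_0=1/N$ and $\nu_0(x=0)\le NW_0$.

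Suppose that $\nu_{j-1}(x=0)\le NW_{j-1}$. Before resampling at spine level $j$:

- the set $\{x=1,y_j=1\}$ has mass at least $W_{j-1}/(N\delta)$;
- the set $\{x=1,y_j=-1\}$ has mass at least $\delta W_{j-1}/N$;
- the total mass $\mathcal Z_j^N$ is at most $(N+1)W_{j-1}/\delta$.

So, with conditional probability at least $c\delta^2$, one resampled particle falls in the second set and all the others fall in the first. In that case, $\nu_j(x=0)=0$ and
$$
W_j\ge\frac{\mathcal Z_j^N}{N\delta}\ge\frac{W_{j-1}}{(N\delta)^2}.
$$
Iterating over $j=1,\dots,r$ shows that $Z^N\ge c\delta^{-2r}$ with probability at least $c\delta^{1+2r}$. For small $\delta$, it follows that
$$
\mathbb E|Z^N-1|^p\ge c\,\delta^{1+2r-2rp},
$$
which diverges as $\delta\to0$ when $p>1+1/(2r)$. Taking $r=1$ and $p=2$ gives the statement about variances. ∎

## References

[1] Bon, J. J. and Lee, A. (2025). Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901.

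[2] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 629–649.

[3] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

[4] Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32** 2385–2411.

[5] Corenflos, A., Chopin, N. and Särkkä, S. (2022). De-Sequentialized Monte Carlo: a parallel-in-time particle smoother. *J. Mach. Learn. Res.* **23**. arXiv:2202.02264.

[6] Crucinio, F. R. and Johansen, A. M. (2023). Properties of marginal sequential Monte Carlo methods. arXiv:2303.03498.

[7] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

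[8] Jacob, P. E., Murray, L. M. and Rubenthaler, S. (2015). Path storage in the particle filter. *Stat. Comput.* **25** 487–496.

[9] Kingman, J. F. C. (1982). On the genealogy of large populations. *J. Appl. Probab.* **19A** 27–43.

[10] Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.* **32** 12. arXiv:2102.11575.

[11] Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2024). The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. *Ann. Appl. Probab.* **34** 1469–1523. arXiv:2110.15782 (whose numbering we follow).

[12] Lee, A. and Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* **105** 609–625.

[13] Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré Sect. B* **13** 171–179.

[14] Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J. A. D. and Bouchard-Côté, A. (2017). Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Statist.* **26** 445–458.
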